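\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tmix}{t_{\rm mix}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{Level Statistics and Slow Relaxation in Low-Rank Random Lindblad Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Lindblad generators on an $N$-dimensional Hilbert space with one complex Gaussian jump operator of fixed rank $r$, whose spectral gap Can conjectured to close. We prove that the rate of closing is governed by the level statistics of the Hamiltonian. For any Hamiltonian obeying mild bounds on its norm, spacings and density of states, we bound the gap and the mixing time on both sides by an explicit count of nearly degenerate levels. The gap is $N^{-1-1/\kappa+o(1)}$, with $\kappa=r$ for the Gaussian unitary ensemble (GUE), $\kappa=r/2$ for independent levels, and $\kappa=r-\frac12\min(q-1,r)$ for $q$ independent GUE symmetry sectors. In these ensembles the time-averaged dissipative form factor decays algebraically beyond the Heisenberg time, with exponent $\kappa$. Under an additional level repulsion condition, the rescaled gap has a universal Weibull law, whose scale we compute exactly for the GUE.
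\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Quantum chaos is usually recognized from the fine structure of a spectrum. The levels of a chaotic system are expected to repel like those of a random matrix \cite{BGS}, and the levels of a generic integrable system to be uncorrelated \cite{BT}. Once the system is coupled to an environment, the first dynamical question is how long it takes to reach its steady state. One would like to know whether this time retains any memory of the distinction.

Can \cite{Can} studied relaxation in ensembles of random Lindblad generators through the trace of the propagator, the dissipative form factor. For a random Hamiltonian and a jump operator of full rank, he found exponential decay at a rate independent of the dimension $N$. He interpreted this as semiclassical behavior, due to the presence of $N$ decay channels. By analogy with chaotic scattering through a few channels, he conjectured that the gap closes when the jump operator has fixed rank, a case that his diagrammatic expansion does not reach. He also proposed that universal signatures of chaos should appear in subleading terms of the form factor.

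In this paper we solve the fixed-rank problem, and find that the \emph{exponent} of the relaxation time depends on level statistics. It distinguishes GUE levels from independent ones, and it counts the symmetry sectors of the Hamiltonian, up to $r+1$ of them. The same exponent controls a power law in the form factor, at orders below $1/N$.

\paragraph*{The ensemble.} Fix $r\ge1$ and $\gamma>0$. Let $L_0$ be a complex Ginibre matrix with entries of variance $1/N$, and let $P$ be an independent, uniformly distributed orthogonal projection of rank $r$. We consider
\begin{equation}\label{model}
\cL[\rho]=-i[H,\rho]+\gamma\left(2L\rho L^\dagger-L^\dagger L\rho-\rho L^\dagger L\right),\qquad L=PL_0 .
\end{equation}
The Hamiltonian is deterministic, or random and independent of $L$. For $r=N$ and a GUE Hamiltonian, this is the simple Lindbladian of \cite{Can}. Throughout, ``with high probability'' means with probability tending to one as $N\to\infty$ at fixed $r$ and $\gamma$.

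The closing of the gap as such follows from a sum rule, since the $N^2$ decay rates add up to at most $2\gamma N\Tr L^\dagger L\approx2\gamma rN$. This bounds the gap by $O(1/N)$ for every $H$. The true gap is smaller by a further power of $N$, and this power is our subject.

\subsection{Basic Definitions and Main Results}

\begin{defn}[Gap, Mixing Time and Form Factor]
The spectral gap $\Delta$ is the minimum of $-\re z$ over the eigenvalues $z$ of $\cL$ on traceless matrices. The mixing time $\tmix$ is the first time at which $\frac12\|e^{t\cL}[\rho-\rho']\|_1\le1/e$ for all states $\rho,\rho'$. The dissipative form factor of a sample is $F(t)=N^{-2}\Tr e^{t\cL}$.
\end{defn}

A spectral radius is bounded by a norm, so $\Delta\ge1/\tmix$. Since the law of $L$ is unitarily invariant, only the eigenvalues of $H$ matter. We write $x_1<\dots<x_N$ for the eigenvalues of $NH$ and call them levels.

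\begin{defn}[Admissible Hamiltonian]
A sequence of Hamiltonians is admissible if, for some constant $A\ge1$, we have $|x_j|\le N^A$ and $x_{j+1}-x_j\ge N^{-A}$, and no closed interval of unit length contains more than $M=(\log N)^A$ levels.
\end{defn}

The last condition fixes units in which the Heisenberg time is at most of order $N$, up to logarithms.

\begin{defn}[Cluster Function]
Let $s_{j,l}$ be the distance from $x_j$ to its $l$th nearest other level, or $1$ if that is smaller. For $0\le y\le1$ set
\begin{equation}\label{cluster}
\cN(y)=\sum_{j=1}^N\prod_{l=1}^r\min\left(1,\frac{y}{s_{j,l}^2}\right).
\end{equation}
For $0<\lambda<N$, let $y_\lambda$ be the unique solution of $\cN(y_\lambda)=\lambda$.
\end{defn}

The idea behind \eqref{cluster} is that $k$ levels within a distance $\sqrt y$ can be superposed so as to cancel their coupling to $k-1$ channels. Each remaining channel must be weak by chance, which has probability of order $y$. Thus $\cN(y)$ should count the nearly dark states that decay more slowly than $y/N$.

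These states belong to the non-Hermitian Hamiltonian $K=N(H-i\gamma L^\dagger L)$, which generates the evolution without the recycling term $2\gamma L\rho L^\dagger$. We call its eigenvalues $z_j$ resonances, and order their widths $\Gamma_j=-\im z_j$ increasingly. The key step is to show that recycling does not alter the slowest time scale.

\begin{lemma}\label{main}
Let $H$ be admissible. There is a constant $C=C(A,r,\gamma)$ such that, for $D=(\log N)^C$, with high probability the steady state is unique and
\[
\Gamma_1/D\le N/\tmix\le N\Delta\le D\,\Gamma_{40}.
\]
\end{lemma}

The number $40$ has no special significance. The proof is in Sec.~\ref{sec:lind}. Combining it with the count of narrow resonances in Sec.~\ref{sec:res} gives our first result.

\begin{prop}[General Hamiltonian]\label{P1}
Let $H$ be admissible. There is a constant $C=C(A,r,\gamma)$ such that, for $D=(\log N)^C$, with high probability
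\[
\frac{y_{1/2}}{DN}\le\frac1{\tmix}\le\Delta\le\frac{D\,y_D}{N}.
\]
\end{prop}

The two sides agree up to logarithms when $\cN$ grows like a power. They also agree if $s_{j,r}^2\ge y_D$ for all $j$, since $\cN(y)/y$ is then nondecreasing up to $y_D$. Because $\cN(y)\ge Ny^r$, no admissible Hamiltonian gives a gap larger than $N^{-1-1/r}$, up to logarithms. The GUE attains this bound, whereas spectra with symmetries or without correlations do not.

\begin{prop}[Chaotic, Symmetric and Integrable Spectra]\label{P2}
Consider either of the following ensembles.
\begin{enumerate}
\item[(i)] $H$ is a direct sum of a fixed number $q\ge1$ of independent GUE matrices of size $N/q$, each with limiting spectrum $[-2,2]$. Put $\kappa=r-\frac12\min(q-1,r)$.
\item[(ii)] The eigenvalues of $H$ are independent, with a fixed continuous density of compact support. Put $\kappa=r/2$.
\end{enumerate}
Then with high probability
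\[
\Delta=N^{-1-1/\kappa+o(1)},\qquad \tmix=N^{1+1/\kappa+o(1)}.
\]
Moreover, let $t=N^{1+a}$ with fixed $0<a<1/\kappa$, and let $\bar F(t)$ be the mean of $F$ over $[t,t\log^6N]$. Then with high probability
\[
\bar F(t)=N^{-1+o(1)}\,(t/N)^{-\kappa}.
\]
\end{prop}

For example, at rank two the relaxation time is $N^{3/2}$ for the GUE, $N^{5/3}$ with two sectors, and $N^2$ for independent levels. The jump operator itself respects no symmetry. The proof is in Sec.~\ref{sec:ens}.

When the levels repel, the logarithms can be removed altogether. Let $w_1,\dots,w_N$ be independent centered complex Gaussian vectors in $\CC^r$ with covariance $\gamma\mathbf 1$, and put
\begin{equation}\label{Lambda}
G_j(z)=\sum_{k\ne j}\frac{w_kw_k^\dagger}{z-x_k},\qquad G_j=G_j(x_j),\qquad \Lambda_H=\sum_j\EE_w\det(1+G_j^2).
\end{equation}

\begin{prop}[Universal Law of the Gap]\label{P3}
Let $H$ be admissible and satisfy the repulsion condition
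\begin{equation}\label{rep}
\frac1N\sum_j\prod_{l=1}^rs_{j,l}^{-5/2}\le(\log N)^A.
\end{equation}
Then $N\Delta/(2\Gamma_1)\to1$ in probability, and for every $u>0$,
\[
\PP\left(\Delta>\frac{2\gamma}{N}\Big(\frac{r!}{\Lambda_H}\Big)^{1/r}u\right)\longrightarrow e^{-u^r}.
\]
For a GUE Hamiltonian with limiting spectrum $[-2,2]$, and every $x>0$,
\begin{equation}\label{GUE}
\PP\big(N^{1+1/r}\Delta>x\big)\to\exp\left[-\frac{\lambda_r(\gamma)}{r!}\Big(\frac{x}{2\gamma}\Big)^r\right],\qquad
\lambda_r(\gamma)=\frac1{r+1}\sum_{k=0}^r\binom{r+1}{k}\binom{r+1}{k+1}\gamma^{2k}.
\end{equation}
\end{prop}

Here $\lambda_r$ is a Narayana polynomial in $\gamma^2$, and the law \eqref{GUE} is invariant under $\gamma\to1/\gamma$. At rank one, $N^2\Delta$ is asymptotically exponential with mean $2\gamma/(1+\gamma^2)$. The proof is in Sec.~\ref{sec:rep} and Appendix~\ref{app}.

\subsection{Discussion and Background}

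\paragraph*{Random Lindbladians and dissipative chaos.} The spectra of random Lindbladians with full-rank jump operators were first studied in \cite{Can,Denisov,COOG,SRP}; see \cite{review} for a review. The traditional diagnostic of dissipative chaos is repulsion between complex eigenvalues in the bulk \cite{GHS}, but its dynamical meaning has been questioned \cite{VSB,NKL}. Kawabata and Saito \cite{KS} propose to examine repulsion among the slowest modes instead. Wang et al.\ \cite{WZZP} examine how recycling affects spectral statistics. Our question is different: we ask what the levels of the \emph{closed} system imply for the relaxation time of the open one.

\paragraph*{Chaotic scattering.} Much is known about $K$ for Gaussian Hamiltonians. The power law for small widths goes back to Porter and Thomas \cite{PT}, and the resulting algebraic decay was studied in \cite{LW,DHM,SS}. The mean density of widths for the GUE was found by Fyodorov and Sommers \cite{FS}; see \cite{FKP} for rigorous results at rank one. The scale in \eqref{GUE} is the one that this density suggests. It is also well known that nearby levels can interfere to form long-lived states \cite{FW,SZ}. The competition between clusters of different sizes in \eqref{cluster} resembles the one found by Berry and Keating \cite{BK} for negative moments of spectral determinants.

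In scattering, probability that leaves the system is lost. In Lindblad evolution it is returned, and results on $K$ do not by themselves locate the gap. Recycling is a large perturbation of a non-normal operator, and it always moves one eigenvalue to the origin. Lemma~\ref{main} and the first assertion of Prop.~\ref{P3} provide the passage from one problem to the other.

\paragraph*{Method.} The upper bound on the gap uses the fact that recycling can only increase the form factor. The lower bound treats the jumps as a renewal process. Its mean survival function is the decay function studied in \cite{SS}, and its mean waiting-time density is monotone for every $H$. We also borrow three general techniques: bounding near-singularity by distances to spans \cite{RV1}, Bernstein-type inequalities for spaces of rational functions \cite{Dya}, and Khas'minskii's argument for exponential moments \cite{Kha}. The forms that we need are proved below.

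\section{Non-Hermitian Hamiltonian with Finitely Many Channels}\label{sec:res}

From now on we replace $\cL$ by $N\cL$, so that rates are measured in units of $1/N$. We put $\ell=M\log N$. The letters $c,C$ denote positive constants, and $D$ denotes a power $\ell^C$; all may change from line to line. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\tr=N^{-1}\Tr$.

Write $P=UU^\dagger$ with $U$ a Haar distributed $N\times r$ isometry, and let $W=\sqrt{\gamma N}L_0^\dagger U$. Then $W$ is independent of $U$. In the eigenbasis of $H$ its rows are $w_k^\dagger$, with $w_k$ distributed as in \eqref{Lambda}. With $X={\rm diag}(x_j)$,
\begin{equation}\label{split}
K=X-iWW^\dagger,\qquad \cL[\rho]=\tilde\cL[\rho]+2UW^\dagger\rho WU^\dagger,\qquad\tilde\cL[\rho]=-i(K\rho-\rho K^\dagger).
\end{equation}
The eigenvalues of $\tilde\cL$ are $-i(z_j-\bar z_k)$. All widths are positive almost surely, because the levels are distinct and the $w_k$ are nonzero. The event $\Omega=\{\max_k\|w_k\|\le\log N\}$ fails with probability smaller than any power of $N$. Admissibility gives, for real $E$,
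\begin{equation}\label{far}
\sum_{|x_k-E|\ge1/2}|x_k-E|^{-1}\le C\ell,\qquad\sum_{|x_k-E|\ge1/2}|x_k-E|^{-2}\le CM .
\end{equation}

\subsection{Time Delay}

Taking the imaginary part of $\Tr(E-K)^{-1}$ gives two expressions for the Wigner time delay,
\begin{equation}\label{delay}
\tau(E)=\sum_j\frac{2\Gamma_j}{|E-z_j|^2}=2\|(E-K)^{-1}W\|_2^2 .
\end{equation}
Let $M_\alpha$ be the largest number of levels in a closed interval of length $\alpha$.

\begin{lemma}\label{phase}
For real $E$ and $\alpha>0$,
\[
\int_E^{E+\alpha}\tau\le CM_\alpha,\qquad\sum_{j:\,|E-z_j|\ge\alpha}\frac{2\Gamma_j}{|E-z_j|^2}\le\frac{CM_\alpha}{\alpha}.
\]
At most $CM$ resonances of width at most $1$ have their real part in a given unit interval.
\end{lemma}

\begin{proof}
We have $\det(z-K)/\det(z-X)=\det(1+iW^\dagger(z-X)^{-1}W)$. For $\im z>0$ this $r\times r$ matrix has positive Hermitian part, so its determinant has a continuous argument in $[-\pi r/2,\pi r/2]$. Following the argument just above an interval $I$ gives $|\frac12\int_I\tau-\pi\#\{x_j\in I\}|\le\pi r$. This is the first bound. On $[E,E+\alpha]$, each term with $|E-z_j|\ge\alpha$ is at least a quarter of its value at $E$, which gives the second. Finally, a resonance of width at most $1$ contributes at least $\pi$ to the integral of $\tau$ over $|E-\re z_j|\le1$.
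\end{proof}

\subsection{Counting Narrow Resonances}

Let $n(y)$ be the number of resonances of width at most $y$.

\begin{lemma}\label{count}
There is $D=\ell^C$ such that, for any fixed $a>0$, large $N$ and $0<y\le N^{-a}$,
\[
{\rm(a)}\quad\EE[n(y)1_\Omega]\le D\cN(y),\qquad\qquad
{\rm(b)}\quad\PP\big(\Omega,\ n(Dy)<\cN(y)/D\big)\le D/\cN(y).
\]
\end{lemma}

\begin{proof}
For a given $j$, list the other levels $k_1,k_2,\dots$ by increasing distance from $x_j$. Write $s_l=s_{j,l}$ and $\alpha_l=\min(1,\sqrt y/s_l)$. The $j$th term of $\cN(y)$ is $\prod_l\alpha_l^2$.

(a) Let $K\psi=z\psi$ with $\|\psi\|=1$ and width at most $y$. Put $b=W^\dagger\psi=\sum_k\psi_kw_k$. Then $\|b\|^2=-\im z\le y$ and $(x_k-z)\psi_k=iw_k^\dagger b$. On $\Omega$ this gives $|x_k-z||\psi_k|\le\ell\sqrt y$.

By \eqref{far}, at least half the weight of $\psi$ lies on levels within $1/2$ of $\re z$. The largest coordinate $\psi_j$ therefore has $|\psi_j|^2\ge1/(2M)$, and $|z-x_j|\le D\sqrt y$. Since $|x_k-x_j||\psi_k|\le|x_k-z||\psi_k|+|x_j-z||\psi_j|$, we also have
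\[
|\psi_k/\psi_j|\le\min\big(1,D\sqrt y/|x_k-x_j|\big).
\]
Insert this into $w_j=b/\psi_j-\sum_{k\ne j}(\psi_k/\psi_j)w_k$, and use \eqref{far} and $\alpha_l\ge\sqrt y$. We find that the event
\begin{equation}\label{Ej}
\mathcal E_j=\big\{{\rm dist}\big(w_j,{\rm span}(w_{k_1},\dots,w_{k_{l-1}})\big)\le D\alpha_l\ \text{ for }l=1,\dots,r\big\}
\end{equation}
occurs. In the Gram--Schmidt basis of $w_{k_1},\dots,w_{k_r}$, it bounds the $l$th coordinate of $w_j$ by $D\alpha_l$. Hence $\PP(\mathcal E_j)\le D\prod_l\alpha_l^2$. By Lemma~\ref{phase}, each $j$ accounts for at most $CM$ resonances. Summing over $j$ proves (a).

(b) We construct a nearly dark state near $x_j$. Shift energies so that $x_j=0$. Let $V$ be the matrix with columns $w_{k_1},\dots,w_{k_r}$. Let $\hat X$ be diagonal, with $l$th entry $x_{k_l}$ if $|x_{k_l}|\le1$ and $1$ otherwise. Put $J=\{k_i:i>r,\ |x_{k_i}|\le1\}$ and
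\[
G_J(E)=\sum_{k\in J}\frac{w_kw_k^\dagger}{E-x_k},\qquad Y(E)=V^\dagger+(E-\hat X)V^{-1}G_J(E).
\]
With probability at least $1/2$, all the vectors entering $Y$ have norm at most $\ell$, $\|V^{-1}\|\le\ell$, and $|\det Y(0)|\ge1/\ell$. To check the last condition, write $V=v\hat V$ with $v=\|V\|_2$. Then $v^2$ is independent of $\hat V$ and has a bounded density. Also, $\det Y(0)$ is $v^{-r}\det\hat V^\dagger$ times a monic polynomial of degree $r$ in $v^2$, whose coefficients do not depend on $v$. With high probability the prefactor exceeds $\ell^{-1/2}$ in modulus, and $v^2$ is at distance at least $\ell^{-1/(2r)}$ from every root.

On this event $\|Y(0)\|\le D$, because $\|\hat X\|=s_r$ and $|x_k|\ge s_r$ on $J$. Hence, for some $D_1=\ell^C$, we have $\|Y(0)^{-1}\|\le D_1$, and $\|Y'(E)\|\le D_1/s_r$ when $|E|\le s_r/2$. Set $h=\min(\sqrt y,s_r/(2D_1^2))$. Then $\|Y(E)^{-1}\|\le2D_1$ for $|E|\le h$.

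Now require that $f=V^{-1}w_j$ satisfy $|f_l|\le\min(1,h/s_l)/D_2$ for all $l$. We choose $D_2=\ell^C$ so large that $\|w_j\|\le1$ and
\[
b(E)=-Y(E)^{-1}(E-\hat X)f
\]
has norm at most $h$ for $|E|\le h$. This requirement has conditional probability at least $D^{-1}\prod_l\alpha_l^2$. With $\varphi=-f-V^{-1}G_Jb$, the definition of $b$ reads
\[
V^\dagger b=(E-\hat X)\varphi,\qquad w_j+V\varphi+G_Jb=0 .
\]
Thus $w_j^\dagger b=-\varphi^\dagger(E-\hat X)\varphi-b^\dagger G_Jb$ is real and lies in $[-h,h]$. By continuity, $E=w_j^\dagger b(E)$ for some $|E|\le h$.

At this energy set $\psi_j=1$, set $\psi_{k_l}=\varphi_l$ when $l\le r$ and $|x_{k_l}|\le1$, and set $\psi_k=w_k^\dagger b/(E-x_k)$ otherwise. Then $(E-X)\psi=Wb$, and
\[
W^\dagger\psi=\sum_{|x_k|>1}\frac{w_kw_k^\dagger b}{E-x_k}-\sum_{l\le r:\,|x_{k_l}|>1}\frac{w_{k_l}w_{k_l}^\dagger b}{E-1}
\]
has norm at most $Dh$ on $\Omega$. Since $\psi=(E-K)^{-1}W(b+iW^\dagger\psi)$ and $\|\psi\|\ge1$, Eq.~\eqref{delay} gives $\tau(E)\ge1/(Dy)$. By Lemma~\ref{phase}, there is a resonance within $Dy$ of $E$, and hence within $1/4$ of $x_j$.

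Apart from $\Omega$, the conditions imposed involve only the $w_k$ with $|k-j|\le M+r$. For $j$ in one residue class modulo $\lceil3(M+r)\rceil$, they are independent and produce distinct resonances. In some class the expected number of successes is at least $\cN(y)/D$. Chebyshev's inequality proves (b).
\end{proof}

At $y=y_{1/2}$, every term of \eqref{cluster} has a factor smaller than one. Therefore $\cN(\epsilon y_{1/2})\le\epsilon$ for $\epsilon\le1$. Also $Ny^r\le\cN(y)\le N^{2A+1}y$. After enlarging $D$, Lemma~\ref{count} shows that with high probability
\begin{equation}\label{widths}
N^{-C}\le y_{1/2}/D\le\Gamma_1\le\Gamma_{40}\le Dy_D\le D^2N^{-1/r}.
\end{equation}
Proposition~\ref{P1} follows from \eqref{widths} and Lemma~\ref{main}.

\section{Simple Lindbladian with a Low-Rank Jump Operator}\label{sec:lind}

This section proves Lemma~\ref{main}. We condition on a matrix $W$ satisfying $\Omega$ and \eqref{widths}, so that only $U$ is random. In particular $\|\cL\|\le N^C$.

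The amplitude for a first jump at time $t$ is $\Phi(t)=\sqrt2\,W^\dagger e^{-itK}$. Put
\[
\Pi(t)=\Phi(t)^\dagger\Phi(t)=-\frac{d}{dt}\,e^{itK^\dagger}e^{-itK},\qquad\Pi[h]=\int_0^\infty h(t)\Pi(t)\,dt,\qquad\nu[h]=\Tr U^\dagger\Pi[h]U .
\]
Then $\Pi[1]=1$. For an $r\times r$ matrix $Y$ define
\[
\cB_z(Y)=\int_0^\infty e^{-zt}\,\Phi(t)^\dagger Y\Phi(t)\,dt,\qquad B_z(Y)=U^\dagger\cB_z(Y)U .
\]
These integrals converge for $\re z>-2\Gamma_1$ and are rational in $z$. We norm such maps using the operator norm of $Y$. By the Cauchy--Schwarz inequality, replacing $e^{-zt}$ in $B_z$ by $h(t)$ gives a map of norm at most $\|U^\dagger\Pi[|h|]U\|\le\nu[|h|]$.

The recycling term in \eqref{split} factors through $r\times r$ matrices, and $B_z$ is the transpose of the map $Y\mapsto2W^\dagger(z-\tilde\cL)^{-1}[UYU^\dagger]W$. This gives the secular equation
\begin{equation}\label{secular}
\det(z-\cL)=\det(z-\tilde\cL)\,\det(1-B_z).
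\end{equation}

\subsection{Dissipative Form Factor}

Let $\sigma(t)=\Tr e^{-itK}$, so that $\Tr e^{t\tilde\cL}=|\sigma(t)|^2$.

\begin{lemma}\label{ff}
The following hold for every $U$.
\begin{enumerate}
\item[(a)] The difference $\Tr e^{t\cL}-|\sigma(t)|^2$ is nonnegative, and its mean over any interval $[0,T]$ is at most $C$.
\item[(b)] There is a constant $C_0$ such that, for $T\ge1$ and $\eta=1/(C_0MT)$,
\[
\eta\int_T^\infty e^{-2\eta t}|\sigma(t)|^2dt\ge n(\eta)/40 .
\]
\item[(c)] For $T\ge3\log N$ and $T'\ge2T$, the mean of $|\sigma|^2$ over $[T,T']$ is at most $C+CM\,n(3\log N/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every term of the Dyson series in the recycling term is an integral of maps $\rho\mapsto S\rho S^\dagger$. Such a map has trace $|\Tr S|^2\ge0$. By \eqref{secular}, the Laplace transform of the difference is $\partial_z\log\det(1-B_z)$. For $\re z>0$ we have $\|B_z\|<1$, so $|\im\log\det(1-B_z)|\le\pi r^2/2$. The gradient estimate for bounded harmonic functions bounds the derivative at $z=1/T$ by $CT$.

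(b) Let $\tau_\eta$ be the sum in \eqref{delay} with every width increased by $\eta$. It is the convolution of $\tau$ with a Poisson kernel, and $\tau_\eta(E)=2\re\int_0^\infty e^{iEt-\eta t}\sigma(t)\,dt$. Choose an even Schwartz function $v$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Let $v_T(E)=Tv(TE)$. By Lemma~\ref{phase}, $|\tau_\eta*v_T|\le CMT\le2/(5\eta)$ if $C_0$ is large.

A resonance of width at most $\eta$ contributes at least $4/(5\eta)$ to $\tau_\eta$ on an interval of length $2\eta$. Where $k\ge1$ of these intervals overlap, $\tau_\eta-\tau_\eta*v_T\ge2k/(5\eta)$. Plancherel's theorem now gives
\[
\frac{8\,n(\eta)}{25\eta}\le\int|\tau_\eta-\tau_\eta*v_T|^2dE\le4\pi\int_T^\infty e^{-2\eta t}|\sigma(t)|^2dt .
\]

(c) Widths above $3\log N/T$ contribute at most $N^{-2}$ to $\sigma(t)$ when $t\ge T$. For the remaining resonances,
\[
\int_0^\infty e^{-t/T'}\Big|\sum_je^{-iz_jt}\Big|^2dt=\sum_{j,k}\re\frac1{1/T'+i(z_j-\bar z_k)} .
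\]
Each term is at most $\min(T',3|\re(z_j-z_k)|^{-2})$. By Lemma~\ref{phase}, the sum over $k$ is at most $CMT'$.
\end{proof}

Take $\eta=\Gamma_{40}$ in (b), which is allowed by \eqref{widths}. By (a), $|\sigma(t)|^2\le1+N^2e^{-\Delta t}$. Thus $1\le\frac12(1+N^2e^{-\Delta T})$, that is,
\[
\Delta\le2C_0\,\ell\,\Gamma_{40}.
\]
This is the upper bound in Lemma~\ref{main}.

\subsection{Waiting Times}

Put $Q=\Pi[t]=\int_0^\infty e^{isK^\dagger}e^{-isK}ds$ and $\bar t=\tr Q$. Schur's inequality $\|e^{-isK}\|_2^2\ge\sum_je^{-2\Gamma_js}$ gives
\begin{equation}\label{tbar}
N\bar t\ge\sum_j\frac1{2\Gamma_j}.
\end{equation}

\begin{lemma}\label{wait}
(a) For real $\omega$, let $d(\omega)=\tr\Pi[\min(1,|\omega|t)]$. Then $|\tr\Pi[1-e^{-i\omega t}]|\ge c\,d(\omega)$.

(b) Let $\cV$ be an invariant subspace of $K$ on which all widths are at least $\alpha$. Let $0<\epsilon<1$ and $0\le\theta\le2(1-\epsilon)\alpha$, and put $c_\theta=\exp(CM_\alpha\theta/(\epsilon^2\alpha))$. Then, as quadratic forms on $\cV$,
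\[
\Pi[e^{\theta t}]\le c_\theta,\qquad\Pi[e^{\theta t}-1-\theta t]\le(c_\theta-1)\,\theta Q .
\]
\end{lemma}

\begin{proof}
(a) Differentiation gives $\frac d{dt}\Tr\Pi(t)=-4\|W^\dagger e^{-itK}W\|_2^2\le0$. The probability density $\tr\Pi(t)$ is therefore a mixture of uniform densities on intervals $[0,T]$. For such a density, and $v=\omega T>0$, the mean of $1-e^{-i\omega t}$ is
\[
\Big(1-\frac{\sin v}v\Big)+i\,\frac{1-\cos v}{v}.
\]
The real and imaginary parts are nonnegative, and their sum is at least $c\min(1,v)$. Averaging over $T$ proves the claim. Negative $\omega$ follows by conjugation.

(b) For $u\in\cV$, the Fourier transform of $\Phi(t)u$ is $\phi(z)=i\sqrt2\,W^\dagger(z-K)^{-1}u$. Let $\Theta(z)=\prod_j(z-z_j)/(z-\bar z_j)$, the product running over the eigenvalues of $K$ on $\cV$. Then $|\Theta|=1$ on the real axis, and $\Theta\phi$ lies in the Hardy space of the lower half-plane. Its $L^2$ norm on the line $z=E-i\theta/2$ is thus at most that of $\phi$ on the real axis. On this line $|z-z_j|\ge\epsilon|E-z_j|$, so Lemma~\ref{phase} gives
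\[
|\Theta(z)|^{-2}=\prod_j\Big(1+\frac{2\theta\Gamma_j}{|z-z_j|^2}\Big)\le c_\theta .
\]
Plancherel's theorem proves the first inequality. The second follows from it, the invariance of $\cV$, and the identity
\[
\Pi[e^{\theta t}-1-\theta t]=\theta\int_0^\infty e^{isK^\dagger}\,\Pi[e^{\theta t}-1]\,e^{-isK}ds .\qedhere
\]
\end{proof}

Taking $\cV=\CC^N$ and $\theta=\Gamma_1/M$ shows that
\begin{equation}\label{nojump}
\|Q\|\le CM/\Gamma_1,\qquad\|e^{-itK}\|^2\le Ce^{-\Gamma_1t/M}.
\end{equation}

\subsection{Reduction to a Scalar Equation}

For a fixed matrix $S$ and fixed $p$, the Hanson--Wright inequality \cite{RV2} gives, with probability at least $1-N^{-p}$,
\[
\|U^\dagger SU-\tr S\|\le C_pN^{-1}\big(\|S\|_2\sqrt{\log N}+\|S\|\log N\big).
\]
(Apply it to the traceless part of $S$ and a Gaussian vector, then normalize and polarize.) We use this for $S=\cB_{i\omega}(Y)$, which has norm at most $\|Y\|$. We also use it for $S=\Pi[1-e^{-i\omega t}]$, which has $\|S\|\le2$ and $\|S\|_2^2\le2\|S\|_1\le4Nd(\omega)$.

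By \eqref{nojump}, all these quantities are $N^C$-Lipschitz in $\omega$, so we may take a union bound over a net. Write $Z(z)=1-B_z(1)$. With high probability, for all $|\omega|\le\|\cL\|+1$ and all $Y$,
\begin{align}
\|B_{i\omega}(Y)-\tr\cB_{i\omega}(Y)\|&\le N^{-1/3}\|Y\|,\label{U1}\\
\|Z(i\omega)-\tr\Pi[1-e^{-i\omega t}]\|&\le C\sqrt{d(\omega)\log N/N}+C\log N/N .\label{U2}
\end{align}

The functional $\chi(Y)=\tr\cB_0(Y)$ is a state on $r\times r$ matrices that does not depend on $U$. Decompose these matrices as $\CC1\oplus\ker\chi$, and let $\chi^\perp Y=Y-\chi(Y)1$. Suppose that $\|B_z-B_{i\omega}\|=o(1)$ for some $\omega$ as above. Then $\|\chi^\perp B_z\|=o(1)$ by \eqref{U1}, so the block of $1-B_z$ on $\ker\chi$ is $1+o(1)$. Its Schur complement is a scalar $g(z)$, and
\begin{equation}\label{schur}
\det(1-B_z)=(1+o(1))\,g(z),\qquad\|(1-B_z)^{-1}\|\le C(1+|g(z)|^{-1}).
\end{equation}
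The other three blocks are $\chi(Z(z))$, $\chi^\perp Z(z)$, and the restriction of $-\chi\circ B_z$ to $\ker\chi$. Bounding the last of these by \eqref{U1} gives
\begin{equation}\label{g}
|g(z)-\chi(Z(z))|\le C\big(N^{-1/3}+d(\omega)+\|B_z-B_{i\omega}\|\big)\,\|\chi^\perp Z(z)\| .
\end{equation}
In particular, \eqref{U2} and Lemma~\ref{wait}(a) show that
\begin{equation}\label{high}
Nd(\omega)/\log N\to\infty\quad\text{and}\quad\|B_z-B_{i\omega}\|=o(d(\omega))\quad\Longrightarrow\quad|g(z)|\ge c\,d(\omega).
\end{equation}

\subsection{Absence of Slower Modes}

Set $\omega_0=\Gamma_1\ell^{-4}$ and $\theta=\Gamma_1\ell^{-16}$. We show that the only eigenvalue of $\cL$ in the strip $-\theta\le\re z\le0$ is a simple one at the origin.

There is a unit vector $e$ such that $\chi(Y)\ge e^\dagger Ye/r$ for $Y\ge0$. Write $Ue=\xi/\|\xi\|$, with $\xi$ a standard complex Gaussian vector. Diagonalizing $Q$ gives $\EE\exp(-\xi^\dagger Q\xi/(\epsilon\Tr Q))\le\epsilon$. Also $\EE\nu[t]=r\bar t$. By Markov's inequality, with high probability
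\[
\chi(U^\dagger QU)\ge\bar t/\ell,\qquad\nu[t]\le\ell\,\bar t .
\]

\paragraph*{Low frequencies.} Let $|z|\le2\omega_0$. We have $|1-e^{-zt}-zt|\le e^{|z|t}-1-|z|t$. Lemma~\ref{wait}(b) and \eqref{nojump} then give
\[
\|Z(z)-zU^\dagger QU\|\le\ell^{-2}|z|\bar t,\qquad\|B_z-B_0\|\le\ell^{-3}.
\]
By \eqref{g} with $\omega=0$, $g(z)=z\,[\chi(U^\dagger QU)+O(\ell^{-2}\bar t)]$. Hence $|g(z)|\ge|z|\bar t/(2\ell)$, and the zero at the origin is simple.

In the rest of the strip, $\omega=\im z$ satisfies $|\omega|\ge\omega_0$. The inequality $\min(1,v)\ge v-(e^v-1-v)$ and Lemma~\ref{wait}(b) give $d(\omega)\ge d(\omega_0)\ge\omega_0\bar t/2$. Therefore
\begin{equation}\label{shift}
\|B_z-B_{i\omega}\|\le\nu[e^{\theta t}-1]\le2\theta\ell\,\bar t\le4\ell^{-11}d(\omega).
\end{equation}

\paragraph*{High frequencies.} If $Nd(\omega)\ge\ell$, then \eqref{high} gives $|g(z)|\ge c/N$.

\paragraph*{Intermediate frequencies.} If $Nd(\omega)<\ell$, then $Z$ need not concentrate. We claim instead that with high probability
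\begin{equation}\label{small}
\inf_{|\omega|\ge\omega_0}\xi^\dagger\,\Pi[1-\cos\omega t]\,\xi\ge\ell^{-9}.
\end{equation}
Let $\psi$ be a unit eigenvector for $z_1$, so that $\|\Phi(t)\psi\|^2=2\Gamma_1e^{-2\Gamma_1t}$. Under this probability density, $|\omega|t$ has a decreasing density bounded by $2\ell^4$. The set $T_\omega=\{t:1-\cos\omega t\ge c\ell^{-8}\}$ therefore has mass at least $3/4$.

Write $\xi=\zeta\psi+\xi'$ with $\xi'\perp\psi$, and fix $\xi'$. Suppose that two values $\zeta,\zeta'$ both violate \eqref{small}, at frequencies $\omega,\omega'$. For each of them, $\Phi(t)\xi$ has norm at most $C\ell^{-1/2}$ in $L^2(T_\omega\cap T_{\omega'})$. This set has mass at least $1/2$, so subtraction gives $|\zeta-\zeta'|\le C\ell^{-1/2}$. All violating values thus lie in one disc, of Gaussian measure $O(1/\ell)$. This proves \eqref{small}.

It follows that $\re\chi(Z(i\omega))\ge c\ell^{-9}/N$. By \eqref{shift}, passing from $i\omega$ to $z$ costs at most $4\ell^{-10}/N$. By \eqref{U2}, $\|Z(z)\|\le C\ell/N$, so the error in \eqref{g} is $O(\ell N^{-4/3})$. Hence $|g(z)|\ge c\ell^{-9}/N$.

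\medskip
By \eqref{secular}, the three cases prove the claim about the strip, and the steady state is unique. Together with \eqref{tbar}, they also give $|g(z)|\ge N^{-2}$ when $\re z=-\theta$ and $|z|\le\|\cL\|+1$. The Woodbury formula, \eqref{nojump} and \eqref{schur} then bound $\|(z-\cL)^{-1}\|$ by $N^C$ on this segment. Integrating around the boundary of $\{\re z\le-\theta,\ |z|\le\|\cL\|+1\}$ gives
\[
\|e^{t\cL}[\rho-\rho']\|_1\le N^Ce^{-\theta t}.
\]
Thus $\tmix\le\ell^{17}/\Gamma_1$. This completes the proofs of Lemma~\ref{main} and Prop.~\ref{P1}.

\section{Chaotic, Symmetric and Integrable Spectra}\label{sec:ens}

Here we prove Prop.~\ref{P2}. The correlation functions $R_k$ of the levels of a GUE block are Gram determinants of a vector $v(x)$ of rescaled Hermite functions \cite{AGZ}. In our units $\|v(x)\|\le C$ by Mehler's formula, and then $\|v'(x)\|\le C$ by the ladder relations. Apply Hadamard's inequality, either directly or after subtracting $v(u_1)$ from the other vectors. This gives
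\begin{equation}\label{corr}
R_k(u_1,\dots,u_k)\le R_1(u_1)\prod_{i=2}^kC\min(1,|u_i-u_1|^2).
\end{equation}
In both ensembles, the full set of levels has $R_k\le C^{k-1}R_1(u_1)$, and $\|H\|\le C$ with high probability. Counting close pairs and crowded intervals shows that $H$ is admissible with $A=2$ with high probability. Thus $\ell^2=\log^6N$.

We claim that for $y\to0$,
\begin{equation}\label{power}
\EE\cN(y)\le CNy^\kappa,\qquad\text{and}\qquad\cN(y)\ge cNy^\kappa\ \text{ with high probability if }Ny^\kappa\to\infty .
\end{equation}

\paragraph*{Upper bound.} The $j$th term of $\cN(y)$ is at most
\[
\sum_{p=0}^ry^{r-p}\sum_{\{k_1,\dots,k_p\}}\prod_{i=1}^p\min\big(1,y/|x_{k_i}-x_j|^2\big),
\]
where the inner sum runs over sets of other levels within unit distance of $x_j$. For independent levels, each factor integrates to at most $C\sqrt y$, giving $Cy^{r/2}$ in total.

For GUE blocks we use \eqref{corr}. A level in the same block as $x_j$ contributes $Cy$. In any other block, the selected level $u_1$ nearest to $x_j$ contributes $C\sqrt y$. Each further level $u_i$ in that block contributes $Cy$, since $|u_i-u_1|\le2|u_i-x_j|$. At most $\min(q-1,r)$ other blocks occur, so the total is at most $Cy^\kappa$.

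\paragraph*{Lower bound.} Let $p=2(r-\kappa)$. Choose $p+1$ blocks, or divide the independent levels into $p+1$ nearly equal groups. On some range of length $cN$, each group has $c\le R_1\le C$. Divide this range into intervals of length $\sqrt y$, and count the intervals occupied by every group. The expected count is at least $cNy^{p/2}\ge cNy^\kappa\to\infty$.

Within a group, $R_2(u,u')\le R_1(u)R_1(u')$. An interval is therefore occupied with probability $(1-o(1))\int R_1$, and two intervals are both occupied with probability at most the product of these integrals. The second moment method shows that the count is asymptotic to its mean. Each counted interval adds at least $y^{r-p}$ to $\cN(y)$, which proves \eqref{power}.

\medskip
By \eqref{power}, both $y_{1/2}$ and $y_D$ equal $N^{-1/\kappa}$ up to logarithms. Proposition~\ref{P1} gives the gap and the mixing time.

For the form factor, put $T=N^a$. Lemma~\ref{count} and \eqref{power} give $n(y)=N^{1-\kappa a+o(1)}$ at both $y=1/(C_0MT)$ and $y=3\log N/T$. In Lemma~\ref{ff}(b), the times beyond $\ell^2T$ contribute $o(1)$, because $|\sigma|\le N$. The three parts of that lemma therefore show that the mean of $\Tr e^{t\cL}$ over $[T,\ell^2T]$ is $N^{1-\kappa a+o(1)}$. This proves Prop.~\ref{P2}.

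\section{Hamiltonians with Level Repulsion}\label{sec:rep}

We now assume \eqref{rep} and prove Prop.~\ref{P3}. Let $\delta=N^{-\epsilon_0}$, where $\epsilon_0>0$ is sufficiently small in terms of $r$. Call $j$ isolated if $s_{j,1}\ge\delta$. Condition \eqref{rep} gives $s_{j,r}\ge(NM)^{-2/(5r)}$ for all $j$, and implies
\begin{equation}\label{rep2}
M_\alpha\le r\ \text{ for }\alpha\le N^{-1/(2r)},\qquad\sum_{j\text{ not isolated}}\prod_ls_{j,l}^{-2}\le\delta^{1/2}MN .
\end{equation}
Let $\bar w=1+\max_k\|w_k\|$. Removing the $l-1$ nearest terms from $G_j$ shows that the $l$th largest singular value of $1+iG_j$ is at most $C\ell\bar w^2/s_{j,l}$. Hence
\begin{equation}\label{detbound}
1\le\det(1+G_j^2)\le(C\ell\bar w^2)^{2r}\prod_ls_{j,l}^{-2},\qquad N\le\Lambda_H\le DN .
\end{equation}

\subsection{The Narrowest Resonances}

\begin{lemma}\label{poisson}
Let $y=\gamma(r!/\Lambda_H)^{1/r}$. The points $\Gamma_j/y$ converge in law to a Poisson process with mean $u^r$ on $[0,u]$. With high probability, $\sum_jy/\Gamma_j\ge c\log N$.
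\end{lemma}

\begin{proof}
\emph{Localization.} We work on $\Omega$ and consider widths up to $y'=y\delta^{-1/(4r)}$. Let $\mathcal E_j$ be the event \eqref{Ej} at $y'$. By \eqref{rep2}, these events have total probability at most $D\delta^{1/4}$ over non-isolated $j$. For isolated $j$, the event $\mathcal E_j$ forces $j$ into the set $S=\{j:\|w_j\|^2\le y\delta^{-3}\}$. So, with high probability, every resonance of width at most $y'$ lies in a disc $|z-x_j|\le\delta^3$ with $j\in S$ isolated.

These discs are disjoint. In each of them $\|G_j(z)-G_j\|\le D\delta^{-2}|z-x_j|=o(1)$, and the resonances are the zeros of
\[
z-x_j+i\,w_j^\dagger(1+iG_j(z))^{-1}w_j .
\]
Since $G_j$ is Hermitian, $\|(1+iG_j)^{-1}\|\le1$. Rouch\'e's theorem gives exactly one zero. Its width is $w_j^\dagger(1+G_j^2)^{-1}w_j+O(Dy^2\delta^{-8})$, and the error is $o(y)$.

\emph{Decoupling.} Put $w_j'=w_j$ for $j\notin S$. For $j\in S$, let $w_j'$ be a fresh sample conditioned on $\|w_j'\|^2>y\delta^{-3}$. Then $w'$ is independent of $(S,w|_S)$, and it satisfies $\Omega$ with high probability. Let $G_j'$ be formed from $w'$.

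We have $\PP(j\in S)\le C\delta^{-3r}/N$. With high probability, $|S|\le\delta^{-4r}$ and the indices in $S$ are at least $\sqrt N$ apart. In that case $\|G_j-G_j'\|\le N^{-1/3}$ for $j\in S$. The widths found above are then $\hat\Gamma_j+o(y)$, where $\hat\Gamma_j=w_j^\dagger(1+G_j'^2)^{-1}w_j$.

Given $w'$, the events $\{j\in S,\ \hat\Gamma_j\le uy\}$ are independent. For isolated $j$ and $uy\le y'$, the ellipsoid $\hat\Gamma_j\le uy$ lies inside the ball defining $S$. Its Gaussian measure is
\begin{equation}\label{ellipsoid}
(1+o(1))\,u^r\det(1+G_j'^2)/\Lambda_H=o(1).
\end{equation}

\emph{Total intensity.} Let $f(w)=\sum_{j\text{ isolated}}\det(1+G_j^2)$. On $\Omega$ each term is at most $D\delta^{-2r}$. Deleting a level $x_k$ together with $w_k$ changes a term with $|x_j-x_k|>1$ by at most $D\delta^{-2r}/|x_j-x_k|$. By \eqref{far},
\begin{equation}\label{lip}
\text{deleting one pair }(x_k,w_k)\text{ changes }f\text{ by at most }D\delta^{-2r}.
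\end{equation}
Thus $f(w')=f(w)+o(N)$. Conditioning on $\Omega$ preserves independence, so the Efron--Stein inequality gives $f(w)=\EE[f\,|\,\Omega]+o(N)$ with high probability. By \eqref{rep2} and \eqref{detbound}, $\EE[f\,|\,\Omega]=\Lambda_H+o(N)$.

The probabilities \eqref{ellipsoid} therefore sum to $(1+o(1))u^r$, which proves the Poisson limit. By Chebyshev's inequality, with high probability $n(2uy)\ge u^r/2$ for all dyadic $u$ between $\log N$ and $\delta^{-1/(4r)}$. Then $\sum_jy/\Gamma_j\ge\sum_un(2uy)/(4u)\ge c\log N$.
\end{proof}

\subsection{The Slowest Mode of the Lindbladian}

It remains to prove that $\Delta/(2\Gamma_1)\to1$. By Lemma~\ref{poisson} and Skorokhod's representation, it suffices to treat a deterministic sequence $W$ satisfying $\Omega$ and \eqref{widths}, for which
\[
\Gamma_j/\Gamma_1\to\zeta_j\ \text{ for each }j,\qquad\zeta_2>1,\qquad\lim_{j\to\infty}\zeta_j=\infty,\qquad m:=N\Gamma_1\bar t\ge c\log N .
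\]
The last bound uses \eqref{tbar}. Fix $0<\epsilon<\min(1,\zeta_2-1)/10$; constants may now depend on $\epsilon$ and on the sequence. By \eqref{rep2}, Lemma~\ref{wait}(b) applies with $M_\alpha\le r$ whenever $\alpha=O(\Gamma_1)$. In particular $\|Q\|\le C/\Gamma_1$.

Let $P_1$ be the spectral projection of $K$ for $z_1$, and let $\cV_2=\ker P_1$. Put $\theta_1=(2+6\epsilon)\Gamma_1$. Then $\Pi[e^{\theta_1t}]\le C$ on $\cV_2$. Since $e^{-itK}$ is a contraction,
\[
e^{-\Gamma_1t}\|P_1u\|\le\|u\|+Ce^{-\theta_1t/2}\big(\|u\|+\|P_1u\|\big).
\]
Taking $t$ to be a large multiple of $1/\Gamma_1$ gives $\|P_1\|\le C$.

Let $h(t)=(\Gamma_1t)^2e^{(2+2\epsilon)\Gamma_1t}$, so that $h\le C(e^{\theta_1t}-1-\theta_1t)$. For fixed $R\ge4$, consider the spectral subspace for widths above $R\Gamma_1$. Its codimension is bounded, and on it Lemma~\ref{wait}(b) gives $\Pi[h]\le(C/R)\Gamma_1Q$ and $\Gamma_1Q\le C/R$. Complete an orthonormal basis of this subspace to one of $\cV_2$, and then to one of $\CC^N$. Each added vector contributes $O(1)$ to the traces below. Since $R$ is arbitrary and $m\to\infty$,
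\begin{equation}\label{UI}
\Tr_{\cV_2}\Pi[h]=o(m),\qquad\Tr\Pi[(\Gamma_1t)^2]=o(m),\qquad m=\Tr\Gamma_1Q=o(N).
\end{equation}

For fixed $R\ge4$, consider the region
\[
\mathcal O=\big\{|z|\le R\Gamma_1,\ \re z\ge-(2+\epsilon)\Gamma_1,\ |z+2\Gamma_1|\ge\epsilon\Gamma_1\big\}.
\]
On its $\epsilon\Gamma_1/2$-neighborhood we estimate the trace norm of $(\cB_z-\cB_0-z\,\partial\cB_0)(Y)$, where $\|Y\|\le1$. Insert $1=P_1+(1-P_1)$ on the right, and its adjoint on the left.
\begin{itemize}
\item The term with $P_1$ on both sides is a bounded matrix of rank one times the Taylor remainder of $2\Gamma_1/(z+2\Gamma_1)$. It is $O(1)$.
\item The two mixed terms have rank one. They are $O(1)$ by the Cauchy--Schwarz inequality, because $|e^{-zt}-1+zt|\le Ch(t)$ and $\int h^2e^{-\theta_1t}\,2\Gamma_1e^{-2\Gamma_1t}dt\le C$.
\item The last term has trace norm at most $C\Tr_{\cV_2}\Pi[h]=o(m)$.
\end{itemize}
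For any matrix $S$ we have $\EE\|U^\dagger SU\|\le r\|S\|_1/N$. The mean value property, and the Schwarz lemma near the origin, therefore give
\[
\|B_z-B_0-z\,\partial B_0\|=o(|z|\bar t)
\]
uniformly on $\mathcal O$, with high probability.

Moreover, $\EE\|U^\dagger QU-\bar t\|^2\le C\|Q\|_2^2/N^2\le C\bar t^{\,2}/m$. Hence $-\partial B_0(1)=U^\dagger QU=\bar t(1+o(1))$ and $\|\partial B_0\|\le2\bar t$. Since $\Gamma_1\bar t\to0$, Eqs.~\eqref{schur} and \eqref{g} yield
\[
\det(1-B_z)=z\bar t\,(1+o(1))\qquad\text{on }\mathcal O .
\]
The only eigenvalue of $\tilde\cL$ with $\re z\ge-(2+\epsilon)\Gamma_1$ is the simple eigenvalue $-2\Gamma_1$. By \eqref{secular} and the argument principle, $\cL$ has exactly one eigenvalue in the disc $|z+2\Gamma_1|<\epsilon\Gamma_1$. It has none in $\mathcal O$ except the origin.

These conclusions hold for each fixed $R$, and hence for $R\to\infty$ sufficiently slowly. Now let $|z|\ge R\Gamma_1$ and $-(2-\epsilon)\Gamma_1\le\re z\le0$. Then $\omega=\im z$ has $|\omega|\ge R\Gamma_1/2$. From $\min(1,v)\ge v-v^2$ and \eqref{UI} we get $d(\omega)\ge R\Gamma_1\bar t/3=Rm/(3N)$. Lemma~\ref{wait}(b) gives $\|B_z-B_{i\omega}\|\le C\Gamma_1\bar t$, with $C$ independent of $R$. By \eqref{high}, $z$ is not an eigenvalue.

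Thus $|\Delta-2\Gamma_1|\le\epsilon\Gamma_1$ with high probability. Together with Lemma~\ref{poisson}, this proves the general part of Prop.~\ref{P3}. For the GUE, \eqref{corr} bounds the expectation of the left side of \eqref{rep} by a constant, so \eqref{rep} holds with high probability. Appendix~\ref{app} shows that $\Lambda_H/N\to\lambda_r(\gamma)$ in probability, which gives \eqref{GUE}.

\section{Conclusion}

With finitely many random decay channels, the slowest relaxation is carried by nearly dark states, and clusters of levels make such states abundant. Level repulsion suppresses the clusters. As a result, a GUE Hamiltonian relaxes as fast as any admissible Hamiltonian can, up to logarithms, while symmetry sectors or independent levels slow the relaxation by a power of $N$. In these ensembles the form factor records the same information, and its contribution from recycling is bounded on time average by $O(N^{-2})$.

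Several questions remain. We have not found the limiting law of the gap when \eqref{rep} fails, and our statement about the form factor involves a time average. It would be natural to let $r$ grow and follow the crossover to the full-rank regime of \cite{Can}. Finally, the proofs use the randomness of the jump operator. Extending them to a fixed physical jump operator would require information about the eigenvectors of $H$ as well as its levels.

\appendix

\section{Gaussian Unitary Ensemble: Scale of the Gap}\label{app}

\paragraph*{Concentration.} The pairs $(x_k,w_k)$ form a determinantal process of $N$ points on $\mathbb R\times\CC^r$, with a projection kernel. For such a process, Pemantle and Peres \cite[Theorem 3.5]{PP} show that a functional $\phi$ which is $1$-Lipschitz in total variation satisfies
\[
\PP(|\phi-\EE\phi|\ge a)\le5\exp\left(-\frac{a^2}{16(a+2N)}\right).
\]
By \eqref{lip}, the function $f$ is $D\delta^{-2r}$-Lipschitz on configurations that satisfy $\Omega$ and the density bound. By \eqref{corr}, the remaining configurations have probability smaller than any power of $N$. Applying the inequality to a bounded Lipschitz extension gives $f=\EE f+o(N)$ with high probability. We saw in Lemma~\ref{poisson} that also $f=\Lambda_H+o(N)$.

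Next, $\EE\Lambda_H-\EE f=o(N)$. Indeed, where the density bound holds, \eqref{corr} and \eqref{detbound} bound the expected non-isolated terms by $D\delta^{1/2}N$. Where it fails, we use \eqref{detbound} with $N$ in place of $\ell$, and H\"older's inequality with exponent $5/4$. It remains to compute $\EE\Lambda_H$.

\paragraph*{The mean.} Let $n=N-1$, and let $H'$ be an $n\times n$ GUE matrix with entries of variance $1/N$. Let $E$ be an independent real Gaussian of variance $1/N$. Let $\Sigma$ be an independent diagonal matrix whose entries are the eigenvalues of $W'W'^\dagger/N$, where $W'$ consists of $n$ rows of $W$. Its nonzero entries $\gamma_1,\dots,\gamma_r$ tend to $\gamma$ in every $L^p$.

Singling out one eigenvalue $E$ in the joint density of the GUE produces a factor $\det(E-H')^2$. By unitary invariance, the corresponding $\det(1+G_j^2)$ may be replaced by $|\det(E-H'+i\Sigma)|^2/\det(E-H')^2$. The two factors cancel, so
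\[
\EE\Lambda_H=c_N\,\EE|\det(E-H'+i\Sigma)|^2,
\]
where $c_N$ is fixed by the value $N$ at $\Sigma=0$.

Expand the determinant in Wick products of distinct entries of $H'$. These products are orthogonal, and those of degree $d$ have squared norm $N^{-d}$. Each coefficient is, up to sign, the mean of the complementary minor. By invariance under diagonal unitaries, it vanishes unless the deleted rows and columns coincide. Therefore
\[
\EE_{H'}|\det(E-H'+i\Sigma)|^2=\sum_{S\subset\{1,\dots,n\}}\frac{(n-|S|)!}{N^{n-|S|}}\,\Big|\sum_ki^ke_k(\Sigma_S)\,h_{|S|-k}(E)\Big|^2 .
\]
Here $e_k(\Sigma_S)$ is the $k$th elementary symmetric function of the entries indexed by $S$. The polynomial $h_l$ is the mean characteristic polynomial of an $l\times l$ corner of $H'$. It is a monic Hermite polynomial, with $\EE\,h_l(E)h_{l'}(E)=\delta_{ll'}\,l!/N^l$. Averaging over $E$ and fixing $c_N$ gives
\[
\EE\Lambda_H=\frac1{n!}\sum_S\sum_kN^k\,(n-|S|)!\,(|S|-k)!\;\EE\,e_k(\Sigma_S)^2 .
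\]
Suppose that $S$ contains a given set of $p$ of the first $r$ indices, and $l$ others. Vandermonde's identity gives
\[
\sum_l\binom{n-r}{l}(n-p-l)!\,(l+p-k)!=\frac{(r-p)!\,(p-k)!\,(n-k+1)!}{(r-k+1)!}.
\]
Since $\EE\,e_k(\Sigma_S)^2\to\binom pk^2\gamma^{2k}$, we obtain
\[
\frac{\EE\Lambda_H}N\to\sum_{k=0}^r\gamma^{2k}\sum_{p=k}^r\binom rp\binom pk^2\frac{(r-p)!\,(p-k)!}{(r-k+1)!}
=\sum_{k=0}^r\frac{r!\,\gamma^{2k}}{k!\,(r-k+1)!}\binom{r+1}{k+1}=\lambda_r(\gamma).
\]

\end{document}
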